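\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\trans}{\mathsf{T}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\Real}{Re}

\title{Emphatic Temporal-Difference Learning on Baird's Counterexample:
Certified Divergence at Mean-Stable Constant Stepsizes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Emphatic temporal-difference learning (ETD) has a stable expected update on
Baird's counterexample, but the evidence on its sampled constant-stepsize
recursion has been numerical. We prove that this recursion diverges. On the
standard seven-state task with discount $0.99$, and for all stepsizes in some
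neighborhoods of $0.01$, $0.002$, and $0.0003$, every nonzero initial prediction
of ETD(0) grows exponentially almost surely, although the mean map contracts.
At stepsize $0.01$ the growth exponent is at least $10^{-4}$, which settles the
sign left open by Chen et al.\ (2026). The same bounds hold when the follow-on
trace is truncated at any length of six or more, so infinite variance is not
needed for the divergence. The proof introduces a lower-bound certificate for
random linear recursions that split into an aggregate and a martingale-driven
residual. It requires neither an invariant cone nor knowledge of a stationary
measure. On Baird's task it reduces to closed-form inequalities that can be
checked with a calculator. We do not determine the sign at every stepsize.
\end{abstract}

\noindent\textbf{Keywords:} off-policy learning, emphatic temporal-difference
learning, Baird's counterexample, constant stepsize, Lyapunov exponent

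\section{Introduction}
\label{sec:introduction}

An off-policy method can pass the test of \citet{baird1995} in two senses: its
expected update can converge, or its actual iterates can. ETD passes in the
first sense by construction \citep{sutton2016}, and in the second under suitable
diminishing stepsizes \citep{yu2015}. At a constant stepsize, the textbook
treatment plots only the expected trajectory and attributes the erratic sampled
behavior to high variance \citep[Section~11.8]{suttonbarto2018}. This leaves
open whether the sampled recursion is stable but noisy, or unstable.

\citet{chen2026retd} made the question precise through the top Lyapunov exponent
of the sampled product. They proved that it is positive in a new example with
one feature. On Baird's task at stepsize $\alpha=0.01$, they certified a negative
exponent for their regularized method, RETD. For ETD they obtained a positive
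estimate from simulation and left its sign unproved.

The two signs call for different tools. Norms are submultiplicative, so one
contracting block proves stability. Expanding blocks, however, can cancel each
other. On Baird's task at $\alpha=0.01$ the product shrinks volume, five of its
seven directions relax toward zero, and long runs of the target action reverse
a sixth. A proof of divergence must account for the occasions on which such a
run almost erases the growing part of the error.

We handle these occasions with an explicit potential. It is comparable to the
logarithm of the error and penalizes states whose growing part is small. From
those states, sampling noise restores the growing part, and the potential
records this recovery as a gain. The gain pays for the cancellations.

The paper makes three contributions. \emph{(1)} We prove almost-sure exponential
divergence of ETD(0) on Baird's counterexample, from every nonzero initial
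prediction, for stepsizes near $0.01$, $0.002$, and $0.0003$. The last value is
about $1800$ times smaller than the stability limit of the mean map.
\emph{(2)} We prove the same statement for traces truncated at length six or
more, which are bounded. \emph{(3)} We give a divergence certificate for
aggregate--residual recursions of any dimension. It allows unbounded shocks with
a second logarithmic moment, and assumes explicit bounds on the residual noise.

Section~\ref{sec:preliminaries} states the main theorem and puts the recursion in
suitable coordinates. Section~\ref{sec:potential} constructs the potential,
Section~\ref{sec:certificate} proves the certificate, and Section~\ref{sec:baird}
verifies it on Baird's task. Related work and the remaining questions close the
paper. No simulation enters any proof.

\section{Preliminaries and the Divergence Theorem}
\label{sec:preliminaries}

We first fix the task and state the result. We then isolate the two-dimensional
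part of the error that grows.

\subsection{ETD on Baird's Counterexample}

The task has upper states $1,\ldots,6$ and a lower state $\ell$. In every state,
the behavior policy takes the solid action with probability $1/7$ and moves to
$\ell$. Otherwise it takes the dashed action and moves to a uniformly chosen
upper state. The target policy is always solid, so the importance ratio $\rho_t$
is $7$ or $0$. Rewards are zero and $\gamma=0.99$. The rows of the feature matrix
$\bm\Phi$ are $\bm\phi(i)=2\bm e_i+\bm e_8$ and $\bm\phi(\ell)=\bm e_7+2\bm e_8$.
ETD(0) with unit interest is
\begin{equation}
 \bm\theta_{t+1}=\bm\theta_t+\alpha F_t\rho_t
 \{\gamma\bm\phi(S_{t+1})-\bm\phi(S_t)\}^\trans\bm\theta_t\,\bm\phi(S_t),
 \qquad F_{t+1}=1+\gamma\rho_tF_t,\quad F_0=1.
 \label{eq:etd}
\end{equation}
After exactly $k$ consecutive solid actions the trace equals
$f_k=(6.93^{k+1}-1)/5.93$. Truncated ETD of length $K$ \citep{zhang2022} uses
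$f_{\min\{k,K\}}$ instead.

On the row space of $\bm\Phi$, the mean matrix of ETD has real eigenvalues
between $4/7$ and $3.691$ \citep[Section~5]{chen2026retd}. The mean map therefore
contracts for all $0<\alpha\le0.54$.

\begin{theorem}[Almost-sure divergence on Baird's counterexample]
\label{thm:main}
Let $(\alpha_*,\lambda_*)$ be one of
\[
 (10^{-2},\;10^{-4}),\qquad
 (2\cdot10^{-3},\;7\cdot10^{-5}),\qquad
 (3\cdot10^{-4},\;4\cdot10^{-6}).
\]
There is an open interval containing $\alpha_*$ such that, for every $\alpha$ in
it, every initial state, and every $\bm\theta_0$ with $\bm\Phi\bm\theta_0\ne\bm0$,
the iterates of Equation~\ref{eq:etd} satisfy
\[
 \liminf_{t\to\infty}\frac1t\log\|\bm\Phi\bm\theta_t\|\ge\lambda_*>0
 \quad\text{a.s.}
\]
The same holds for truncated ETD of every length $K\ge6$.
\end{theorem}

The truncated mean matrices converge to that of ETD as $K\to\infty$. For large
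$K$, the theorem thus exhibits a bounded trace, a contracting mean map, and
almost-sure divergence together.

\subsection{Aggregate and Residual Coordinates}

The kernel of $\bm\Phi$ affects neither predictions nor updates. We may therefore
take $\bm\theta$ in the row space, where
$2\theta_8=\theta_1+\cdots+\theta_6+4\theta_7$. Put
\[
 V=\frac13\sum_{i=1}^6\theta_i,\qquad z=-\frac53\theta_7,\qquad
 \xi_i=2\theta_i-V\quad(1\le i\le6).
\]
We call $\bm u=(V,z)$ the \emph{aggregate} and the zero-sum vector $\bm\xi$ the
\emph{residual}. Together they are linear coordinates on the row space. The
predictions are $3(V-z)$ at $\ell$ and $2.5V-1.2z+\xi_i$ at $i$. Define
\[
 x(\bm u)=0.47V-1.77z,\qquad \bm e=(1,0),\qquad h=28\alpha.
\]

Dashed actions change nothing. A solid action at upper state $i$ has trace one
and TD error $x(\bm u)-\xi_i$. It performs the \emph{upper update}
\begin{equation}
 \bm u^+=\bm u+\frac h6\{x(\bm u)-\xi_i\}\bm e,\qquad
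 \bm\xi^+=\bm\xi+h\{x(\bm u)-\xi_i\}\Bigl(\bm e_i-\frac16\bm1\Bigr).
 \label{eq:upper}
\end{equation}
A solid action at $\ell$ with trace $f_k$ fixes $V$ and $\bm\xi$, and multiplies
$V-z$ by $d_k=1-0.35\alpha f_k$. A solid run of length $L$ is therefore an upper
update followed by the \emph{shock}
\begin{equation}
 \bm T_L(V,z)=\bigl(V,\;z+(1-c_L)(V-z)\bigr),\qquad c_L=\prod_{k=1}^{L-1}d_k.
 \label{eq:shock}
\end{equation}
Successive runs are independent. In each, $i$ is uniform and independent of $L$,
whose law is $p_L=6\cdot7^{-L}$ for $L\ge1$. The times between upper updates are
iid with mean $7/6+7=49/6$.

\subsection{Standard Arguments Decide Only the Extreme Stepsizes}

Let $\lambda_E(\alpha)$ be the top Lyapunov exponent of the stationary ETD product
on the row space. The following facts are routine, and we record them to locate
the difficulty.

\begin{proposition}
\label{prop:extreme}
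We have $\lambda_E(\alpha)>0$ on $[0.11,0.36]\cup[0.361,\infty)$, and
$\lambda_E(\alpha)<0$ for all sufficiently small $\alpha>0$.
\end{proposition}

\begin{proof}
The expected log absolute determinant of a run is
\begin{equation}
 \log|1-21.14\alpha|+\sum_{k\ge1}7^{-k}\log|d_k|,
 \label{eq:det}
\end{equation}
and $\lambda_E>0$ whenever this is positive. For $\alpha\ge0.11$ the terms with
$k\ge2$ are positive. What remains is
$\log(21.14\alpha-1)+\frac17\log|1-2.7755\alpha|$. This function is concave on
$[0.11,0.36]$, increasing on $[0.361,\infty)$, and positive at the three
endpoints.

Write the stationary factors as $\bm I-\alpha\bm A_t$. The $\bm A_t$ are
integrable and their mean is positive definite \citep{sutton2016}. By the
$L^1$ ergodic theorem, for some $n$ the least eigenvalue $\mu_n$ of the symmetric
part of $\sum_{t<n}\bm A_t$ has positive mean. The variable
$\alpha^{-1}\log\|\prod_{t<n}(\bm I-\alpha\bm A_t)\|$ is at most
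$\sum_{t<n}\|\bm A_t\|$ and tends to $-\mu_n$ as $\alpha\downarrow0$. The reverse
Fatou lemma and subadditivity finish the proof.
\end{proof}

At $\alpha=0.01$, Equation~\ref{eq:det} is about $-0.248$, so volume gives no
positive bound. If $\xi_i$ is deleted from Equation~\ref{eq:upper}, the aggregate
evolves alone, and its area grows at the rate
$\log(1+0.47h/6)+\E\log|c_L|\approx0.011$ per run. We must show that this small
growth survives the coupling to the residual.

\section{A Potential That Pays for Cancellation}
\label{sec:potential}

Let $N$ denote the squared size of the aggregate and $s$ a multiple of the
squared size of the residual. Whenever $N+3s>0$, define
\begin{equation}
 W(N,s)=\log(N+3s)-12\sigma,\qquad \sigma=\sigma(N,s)=\frac{3s}{N+3s}.
 \label{eq:potential}
\end{equation}
For $N,s\ge0$, the number $\sigma\in[0,1]$ is the residual's share of the error.
Put
\[
 g(\sigma)=(1-\sigma)(1+12\sigma),\qquad w(\sigma)=\sigma(1-\sigma)^3,\qquad
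 H(\sigma)=8w(\sigma)+\tfrac12\bm1\{\sigma\ge11/12\}.
\]
For $s\ge0$, $W$ is increasing and concave in $N$, with
$N\,\partial_NW=g(\sigma)$. Moreover, $g\ge1$ on $[0,11/12]$.

\subsection{Residual Noise Raises the Potential}

An upper update moves the aggregate by a centered amount $n$ and removes about
$n^2$ from $s$. The next lemma shows that this exchange raises $W$, apart from a
term linear in $n$.

\begin{lemma}[Recovery inequality]
\label{lem:recovery}
Let $N\ge0$, $s>0$, $|y|\le\sqrt N$, and $|b|\le\sqrt N/60$. There is a number
$A=A(N,s,y,b)$ such that, for all $|n|\le0.65\sqrt s$, the pair
$N'=N+2ny+n^2$, $s'=s-n^2+2nb$ satisfies
\[
 \frac13\le\frac{N'+3s'}{N+3s}\le2,\qquad
 W(N',s')\ge W(N,s)+An+\frac{n^2}{s}H\bigl(\sigma(N,s)\bigr).
\]
\end{lemma}

\begin{proof}
By scaling, take $s=1$. Write $t=\sqrt N$, $D=N+3$, $\bar y=y+3b$, and
$\zeta=2(\bar y-n)$. Then $D':=N'+3s'=D+n\zeta$ and $|\bar y|\le1.05t$. The first
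claim follows from
\[
 D/3\le N-1.365t+2.155\le D'\le D+\bar y^2/2\le2D.
\]

\textit{Step 1: reduction to an algebraic inequality.}
For $X>-1$,
\[
 \log(1+X)=X-\frac{X^2}2+\int_0^X\frac{v^2}{1+v}\,\mathrm dv
 \ge X-\frac{X^2(1/2+X/6)}{1+X}.
\]
Apply this with $X=n\zeta/D$, and use the identity
\[
 \frac1D-\frac{s'}{D'}=\frac{2n(y-Nb)}{D^2}
 +n^2\,\frac{(N+1)D-2(y-Nb)\zeta}{D^2D'}.
\]
Set $A=2\bar y/D+72(y-Nb)/D^2$ and $E=24N^3/D^2$, so that $E/D^2=8w(\sigma)$.
We obtain
\begin{equation}
 W(N',s')-W(N,1)-An\ge n^2\Bigl\{8w(\sigma)+\frac{P}{D^2D'}\Bigr\},
 \label{eq:P}
\end{equation}
where
\[
 P=36\{(N+1)D-4(y-Nb)\bar y\}+144(y-Nb)n-2D\bar y^2-2D^2+2Dn^2
 -\frac{n\zeta^3}{6}-ED'.
\]

\textit{Step 2: two extreme configurations suffice.}
Maximizing over $n$ gives $n\zeta^3/6\le9\bar y^4/64\le0.18N^2$. Also,
$(y-Nb)\bar y\le y^2+(3-N)yb$. After these two replacements, the lower bound for
$P$ is concave in $y$ and concave in $b$. Its minimum is therefore at a vertex
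of their rectangle. It is unchanged by $(y,b,n)\mapsto(-y,-b,-n)$, so we may take
$y=t$ and $b=\pm t/60$. At these vertices it is at least $Q_\pm-ED'$, where
\begin{align*}
 Q_+&=34N^2-26N+90+(144-2.4N)tn+2Dn^2,\\
 Q_-&=29.6N^2-10.3N+90+(144+2.4N)tn+2Dn^2,
\end{align*}
and $D'=D+2\bar yn-2n^2$ with $\bar y=(1\pm0.05)t$.

\textit{Step 3: $Q_\pm-ED'$ is positive.}
We use $1.56t^3\le0.78(N^2+N)$ throughout.

For $0\le n\le0.65$, we have $D'\le D+1.365t\le1.16N+6$. Hence $ED'\le28N^2$,
which gives the first row of the table below.

For $-0.65\le n\le0$, the coefficient of $n^2$ in $Q_\pm-ED'$ is positive. Replace
$n^2$ by its tangent $-1.3n-0.4225$. The result is affine in $n$, so only the
endpoints matter. At $n=0$, the bound $E(D+0.845)\le24N^2$ gives the second row.
At $n=-0.65$ the tangent is exact, and $93.6t\le51.48+42.55N$ yields
\[
 Q_+\ge34N^2-67.71N+41.05,\qquad Q_-\ge28.8N^2-52.8N+41.05.
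\]
Here $D'\le N-1.235t+2.155$. If $N\le2.89$, then $D'\le3$ and $E\le2N^2$, so
$ED'\le6N^2$. If $N\ge2.89$, then $ED'\le ED=24N^2-72N^2/D\le24N^2-35N$. These
give the last two rows.
\begin{center}
\small
\begin{tabular}{lll}
\toprule
Case & Lower bound for $+$ & Lower bound for $-$\\
\midrule
$0\le n\le0.65$ & $5.2N^2-26.8N+90$ & $1.6N^2-10.3N+90$\\
tangent bound at $n=0$ & $10N^2-26.9N+87$ & $5.6N^2-11.2N+87$\\
$n=-0.65$, $N\le2.89$ & $28N^2-67.71N+41.05$ & $22.8N^2-52.8N+41.05$\\
$n=-0.65$, $N\ge2.89$ & $10N^2-32.71N+41.05$ & $4.8N^2-17.8N+41.05$\\
\bottomrule
\end{tabular}
\end{center}
All eight quadratics have negative discriminant. Thus $P\ge0$.

\textit{Step 4: the gain when the residual dominates.}
If $\sigma\ge11/12$, then $N\le3/11$. In this range,
$Q_\pm\ge90-26N-0.65(144+2.4N)t>33$, while $ED'<1$ and $D^2D'<37$. Hence
$P/(D^2D')>1/2$, and Equation~\ref{eq:P} proves the lemma.
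\end{proof}

An upper update also creates some new residual. Its cost can be charged to the
aggregate.

\begin{lemma}[Cost of new residual]
\label{lem:injection}
If $N+3s>0$, $0\le j\le N/1335$, and $s+j\ge0$, then $W(N+34j,s+j)\ge W(N,s)$.
\end{lemma}

\begin{proof}
Differentiation gives $(34\partial_N+\partial_s)W=(N+1335s)/(N+3s)^2$. On the
segment joining the two points, the first coordinate is at least $1335j$ and the
second is at least $-j$. The derivative is nonnegative there.
\end{proof}

\subsection{The Cost of a Trace Shock}

A shock multiplies $N$ by some $r>0$ and leaves $s$ unchanged. It changes $W$ by
\[
 \Delta(\sigma,r)=\log Y-12\sigma\Bigl(\frac1Y-1\Bigr),\qquad
 Y=\sigma+(1-\sigma)r.
\]
Call a triple $(r,m,C)$ \emph{admissible} if
\begin{equation}
 \Delta(\sigma,r)\ge m\,g(\sigma)-Cw(\sigma)\qquad\text{for all }\sigma\in[0,1].
 \label{eq:admissible}
\end{equation}
The number $m$ stands in for $\log r$, and $C$ is a cost to be paid from the gain
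in Lemma~\ref{lem:recovery}. Increasing $r$ or $C$ preserves admissibility.

\begin{lemma}[Admissible shocks]
\label{lem:shock}
The following triples are admissible.
\begin{enumerate}
\item[(a)] $(e^{-Z},\,-Z,\,11(e^Z-1-Z))$ for $Z\ge0$.
\item[(b)] $(e^{Z},\,Z,\,12Z^2)$ for $0<Z\le3$.
\item[(c)] $(r,-Z,C)$ for $0<r<1$, $C\ge0$, and $Z\ge3.5$, provided that
$1.52Z+0.0428C\ge14.4$ and
\begin{equation}
 Z\ge0.902-\log\{r(1-r)\}+\Bigl(3-\sqrt{r(10.4Z+0.857C)}\Bigr)^2.
 \label{eq:deep}
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Put $\psi(v)=\Delta(\sigma,e^{-v})$ and $\sigma_v=\sigma/Y$, with $Y$ evaluated
at $r=e^{-v}$. Then $\psi(0)=0$ and $\psi'(v)=-g(\sigma_v)$. For $v\ge0$ we have
$\sigma\le\sigma_v\le e^v\sigma$, and so
\[
 \psi''(v)=-\sigma_v(1-\sigma_v)(11-24\sigma_v)
 \ge-11w(\sigma_v)\ge-11e^vw(\sigma).
\]
Integrating twice proves the claim.

(b) Put $v=1-\sigma$ and $a=1/(e^Z-1)$. Since $\log Y\ge vZ$,
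\[
 \Delta(\sigma,e^Z)-Zg(\sigma)\ge-12\sigma v\Bigl\{Z-\frac1{v+a}\Bigr\}.
\]
The expression in braces is concave in $v$. It vanishes at $v_0=1/Z-a$, where its
slope is $Z^2$. For $Z\le3$ we have $(4-Z)(1+Z/2+Z^2/6)\ge4$, which implies
$v_0\ge1/4$. The expression is therefore at most $Z^2(v-1/4)\le Z^2v^2$.

(c) We show that $\mathcal E=\Delta(\sigma,r)+Zg(\sigma)+Cw(\sigma)\ge0$. Since
$Y\ge\sigma$, we have $\mathcal E\ge\psi(\sigma)+Cw(\sigma)$, where now
$\psi(\sigma)=\log\sigma-12(1-\sigma)+Zg(\sigma)$. This function is concave, with
$\psi(1)=0$, $\psi(1/4)\ge0$, and $\psi(1/20)\ge1.52Z-14.4$. Also $w\ge0.0428$ on
$[1/20,1/4]$. This settles $\sigma\ge1/20$.

For $\sigma\le1/20$, we have $Zg+Cw\ge Z+\Gamma\sigma$ with
$\Gamma=10.4Z+0.857C$. Write $\sigma+r=rv$. Then $Y\ge(1-r)rv$ and
$\sigma(1/Y-1)\le1-1/v$. Therefore
\[
 \mathcal E\ge Z+\log\{r(1-r)\}+\log v-12+\frac{12}v+\Gamma r(v-1).
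\]
Now use $\log v\ge1+\log3-3/v$ and $9/v+\Gamma rv\ge6\sqrt{\Gamma r}$. Since
$2-\log3<0.902$, Equation~\ref{eq:deep} gives $\mathcal E\ge0$.
\end{proof}

Part (c) is meant for shocks that nearly annihilate a direction. It accepts a
value of $m$ below $\log r$ in return for a smaller cost $C$.

\section{A Certificate of Almost-Sure Divergence}
\label{sec:certificate}

The lemmas apply to any recursion of the following form. Let $|\cdot|$ be a
Euclidean norm on $\mathbb R^d$, let $\bm e$ be a unit vector, and let
$\mathcal F_k\subset\mathcal G_k\subset\mathcal F_{k+1}$ be $\sigma$-fields.

\begin{assumption}[Aggregate--residual recursion]
\label{ass:recursion}
The state $(\bm u_k,s_k)\in\mathbb R^d\times[0,\infty)$ is
$\mathcal F_k$-measurable, is nonzero at $k=1$, and satisfies
\[
 \bm v_k=\bm T_{L_k}\bm u_k,\qquad
 \bm u_{k+1}=\bm B(\bm v_k+n_k\bm e),\qquad
 s_{k+1}=s_k-n_k^2+2n_kb(\bm v_k)+j(\bm v_k+n_k\bm e).
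\]
\begin{enumerate}
\item[(i)] The index $L_k$ is $\mathcal G_k$-measurable and independent of
$\mathcal F_k$, with law $(p_L)_{L\ge1}$. The matrices $\bm B$ and $\bm T_L$ are
invertible, $\bm T_1=\bm I$, and
$\sum_Lp_L\log^2\max\{\|\bm T_L\|,\|\bm T_L^{-1}\|\}<\infty$.
\item[(ii)] The noise satisfies $|n_k|\le0.65\sqrt{s_k}$,
$\E[n_k\mid\mathcal G_k]=0$, and $\E[n_k^2\mid\mathcal G_k]\ge\nu s_k$ for a
constant $\nu>0$.
\item[(iii)] The linear form $b$ and the quadratic form $j$ satisfy
$|b(\bm v)|\le|\bm v|/60$ and $0\le j(\bm v)\le|\bm v|^2/1335$.
\end{enumerate}
\end{assumption}

Let $r_L^-\le r_L^+$ be the extreme squared singular values of $\bm T_L$, and put
\[
 R(\bm u)=|\bm B^{-1}\bm u|^2+34\,j(\bm B^{-1}\bm u).
\]

\begin{theorem}[Divergence certificate]
\label{thm:certificate}
Let Assumption~\ref{ass:recursion} hold. For each $L\ge2$, let $C_L\ge0$ and let
$m_L$ be an affine function such that both triples $(r_L^\pm,m_L(r_L^\pm),C_L)$
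are admissible, with $\sum_{L\ge2}p_L|m_L(r_L^\pm)|<\infty$. Suppose that
$0<\eta\le p_1\nu/2$ and
\begin{align}
 \sum_{L\ge2}p_LC_L&\le8p_1\nu,
 \label{eq:budget}\\
 1-R(\bm u)+\sum_{L\ge2}p_L\,m_L(|\bm T_L\bm u|^2)&\ge\eta
 \qquad\text{whenever }|\bm u|=1.
 \label{eq:growth}
\end{align}
Then $\liminf_{k\to\infty}k^{-1}\log(|\bm u_k|^2+s_k)\ge\eta$ almost surely.
\end{theorem}

Equation~\ref{eq:growth} bounds the least eigenvalue of a single $d\times d$
symmetric matrix. The dimension of the residual does not appear.

\begin{proof}
We show that $\Psi_k=W(R(\bm u_k),s_k)$ has drift at least $\eta$. Write
$N=|\bm u_k|^2$ and $\sigma=\sigma(N,s_k)$.

\textit{Step 1: the residual noise.}
Apply Lemma~\ref{lem:recovery} at $(|\bm v_k|^2,s_k)$, with
$y=\langle\bm v_k,\bm e\rangle$ and $b=b(\bm v_k)$. In its notation,
$\Psi_{k+1}=W(N'+34j,s'+j)$, where $j=j(\bm v_k+n_k\bm e)$.
Lemma~\ref{lem:injection} and part (ii) of the assumption give
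\begin{equation}
 \E[\Psi_{k+1}\mid\mathcal G_k]
 \ge W(|\bm v_k|^2,s_k)+\nu H\bigl(\sigma(|\bm v_k|^2,s_k)\bigr).
 \label{eq:step1}
\end{equation}
If $s_k=0$, then $n_k=0$ and $H=0$, so Lemma~\ref{lem:injection} alone gives this
bound. The last term is always nonnegative. With probability at least $p_1$ we
have $\bm v_k=\bm u_k$, so its mean given $\mathcal F_k$ is at least
$p_1\nu H(\sigma)$.

\textit{Step 2: the shock.}
Let $\hat{\bm u}=\bm u_k/|\bm u_k|$. If $\bm u_k=\bm0$, choose any unit vector,
since then $g(\sigma)=w(\sigma)=0$. The function $\Delta(\sigma,\cdot)$ is concave
and $m_L$ is affine. Equation~\ref{eq:admissible} therefore extends from the
endpoints to all of $[r_L^-,r_L^+]$, and
\[
 \E[W(|\bm v_k|^2,s_k)\mid\mathcal F_k]\ge W(N,s_k)
 +g(\sigma)\sum_{L\ge2}p_Lm_L(|\bm T_L\hat{\bm u}|^2)
 -w(\sigma)\sum_{L\ge2}p_LC_L.
\]

\textit{Step 3: uniform drift.}
Concavity in the first argument gives
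$\Psi_k\le W(N,s_k)+g(\sigma)\{R(\hat{\bm u})-1\}$. Combining this with Steps 1
and 2 and Equations~\ref{eq:budget}--\ref{eq:growth} yields
\[
 \E[\Psi_{k+1}-\Psi_k\mid\mathcal F_k]
 \ge\eta\,g(\sigma)+\frac{p_1\nu}2\bm1\{\sigma\ge11/12\}\ge\eta.
\]

\textit{Step 4: from drift to growth.}
The difference $\Psi_k-\log(|\bm u_k|^2+s_k)$ is bounded. By the first claim of
Lemma~\ref{lem:recovery} and part (iii) of the assumption,
$|\bm u_{k+1}|^2+s_{k+1}$ is within a constant factor of $|\bm v_k|^2+s_k$. Thus
the state never vanishes, and part (i) bounds the conditional second moments of
$\Psi_{k+1}-\Psi_k$ uniformly. The strong law for martingales gives
$\liminf_k\Psi_k/k\ge\eta$.
\end{proof}

\section{The Certificate on Baird's Counterexample}
\label{sec:baird}

We now identify the objects in Assumption~\ref{ass:recursion}, evaluate
Equation~\ref{eq:growth} in closed form, and prove Theorem~\ref{thm:main}.

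\subsection{ETD Is an Aggregate--Residual Recursion}

Let $(\bm u_k,\bm\xi_k)$ be the error just after the $k$th upper update. Define
\[
 \beta=\frac{h}{6+0.47h},\qquad \mu=0.47\beta,\qquad
 \kappa=2h-\tfrac56h^2(1-\mu^2),\qquad \kappa'=h-\tfrac56h^2(1-\mu),
\]
and let $\bm B\bm u=\bm u+(h/6)x(\bm u)\bm e$. Then
$\bm B^{-1}\bm u=\bm u-\beta x(\bm u)\bm e$. Apply Equation~\ref{eq:upper} to
$(\bm v,\bm\xi)$ and put $n=-\beta\xi_i$. We get $\bm u^+=\bm B(\bm v+n\bm e)$.
Since $x(\bm v+n\bm e)=x(\bm v)-\mu\xi_i$, we also get
\begin{align*}
 \|\bm\xi^+\|_2^2
 &=\|\bm\xi\|_2^2+2h\xi_i\{x(\bm v)-\xi_i\}+\tfrac56h^2\{x(\bm v)-\xi_i\}^2\\
 &=\|\bm\xi\|_2^2-\kappa\xi_i^2+2\kappa'x(\bm v)\xi_i
   +\tfrac56h^2x(\bm v+n\bm e)^2.
\end{align*}
This is the required recursion, with
\[
 s=\frac{\beta^2}{\kappa}\|\bm\xi\|_2^2,\qquad
 b(\bm v)=-\frac{\beta\kappa'}{\kappa}x(\bm v),\qquad
 j(\bm v)=\frac{5h^2\beta^2}{6\kappa}x(\bm v)^2.
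\]

The index $i$ is uniform and $\bm\xi$ sums to zero. Hence $n$ is centered,
$\E n^2=\kappa s/6$, and $n^2\le5\kappa s/6$. Part (ii) of the assumption thus
holds with $\nu=\kappa/6$ whenever $0<\kappa\le0.507$. Part (i) holds when no
$d_k$ vanishes, because $\bigl|\log|c_L|\bigr|=O(L^2)$. Since $p_1=6/7$, the
right side of Equation~\ref{eq:budget} is $8\kappa/7$, and we need
$\eta\le\kappa/14$.

\subsection{The Growth Condition in Closed Form}

For real $a_1$ and $a_2>0$, identify $\bm u$ with $U=(V-a_1z)+\ii a_2z$, and set
$|\bm u|=|U|$. Then $|\bm e|=1$. Define
\[
 G=0.47+\ii\,\frac{0.47a_1-1.77}{a_2},\qquad
 \tau=a_2+\frac{a_1(a_1-1)}{a_2},\qquad
 J=1-2a_1+\ii(2a_2-\tau).
\]
We have $x(\bm u)=\Real(U\bar G)$. With $\delta_L=1-c_L$, the shock adds
$\delta_L(V-z)(-a_1+\ii a_2)$ to $U$. For $|U|=1$, expansion gives
\begin{align*}
 1-R(\bm u)&=\mu-\tfrac12q|G|^2+\Real\{\bar U^2(\beta G-\tfrac12qG^2)\},
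 &q&=\beta^2+34(1-\mu)^2\frac{5h^2\beta^2}{6\kappa},\\
 |\bm T_L\bm u|^2&=\bar r_L+\Real(\bar U^2\omega_L),
 &\omega_L&=J\delta_L\{1-\tfrac12\delta_L(1+\ii\tau)\},
\end{align*}
where $\bar r_L=c_L+\delta_L^2(1+\tau^2)/2$. Because $\det\bm T_L=c_L$,
\begin{equation}
 r_L^\pm=\bar r_L\pm|\omega_L|=\bar r_L\pm\sqrt{\bar r_L^2-c_L^2},\qquad
 r_L^-\ge\frac{c_L^2}{2\bar r_L}\ge\frac1{(1+\tau^2)(1+1/|c_L|)^2}.
 \label{eq:singular}
\end{equation}
Write $m_L^\pm=m_L(r_L^\pm)$. The minimum of the left side of
Equation~\ref{eq:growth} is exactly $M_0-|M_1|$, where
\begin{equation}
\begin{aligned}
 M_0&=\mu-\tfrac12q|G|^2+\sum_{L\ge2}p_L\frac{m_L^++m_L^-}{2},\\
 M_1&=\beta G-\tfrac12qG^2
 +\sum_{L\ge2}p_L\frac{m_L^+-m_L^-}{2}\,\frac{\omega_L}{|\omega_L|}.
\end{aligned}
\label{eq:M}
\end{equation}
Terms with $m_L^+=m_L^-$ contribute zero to $M_1$.

\begin{table}[t]
\centering
\small
\begin{tabular}{llrrrrrr}
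\toprule
$\alpha_*$ & $L$ & $c_L$ & $r_L^-$ & $r_L^+$ & $m_L^-$ & $m_L^+$ & $C_L$\\
\midrule
$0.01$ & 2 & $0.972245$ & $0.895064$ & $1.056081$ & $-0.111$ & $0.054$ & $0.08$\\
 & 3 & $0.781838$ & $0.38432$ & $1.59055$ & $-0.957$ & $0.464$ & $7.2$\\
 & $4^\dagger$ & $-0.281998$ & $0.005835$ & $13.629$ & $-9.5$ & $2.61$ & $154$\\
 & 5 & $2.378107$ & $0.27068$ & $20.893$ & $-1.31$ & $3$ & $108$\\
 & $\ge6$ & $|c_L|>153$ & $>0.1$ & & $-2.31$ & $-2.31$ & $75$\\
\midrule
$0.002$ & 2 & $0.994449$ & $0.97999$ & $1.00913$ & $-0.0203$ & $0.009$ & $0.01$\\
 & 3 & $0.955498$ & $0.84766$ & $1.07706$ & $-0.166$ & $0.074$ & $0.17$\\
 & 4 & $0.695471$ & $0.27508$ & $1.75831$ & $-1.291$ & $0.564$ & $15$\\
 & $5^\dagger$ & $-0.616613$ & $0.022566$ & $16.849$ & $-5.2$ & $2.82$ & $220$\\
 & $\ge6$ & $|c_L|>7.4$ & $>0.1$ & & $-2.31$ & $-2.31$ & $75$\\
\midrule
$0.0003$ & 2 & $0.999167$ & $0.997244$ & $1.001094$ & $-0.00277$ & $0.00109$ & $0.001$\\
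 & 3 & $0.993297$ & $0.977966$ & $1.008868$ & $-0.0223$ & $0.0088$ & $0.003$\\
 & 4 & $0.952750$ & $0.85189$ & $1.06555$ & $-0.161$ & $0.063$ & $0.16$\\
 & 5 & $0.683130$ & $0.28909$ & $1.6142$ & $-1.242$ & $0.478$ & $14$\\
 & $6^\dagger$ & $-0.656650$ & $0.032336$ & $13.335$ & $-4.4$ & $2.59$ & $250$\\
 & $\ge7$ & $|c_L|>8.2$ & $>0.1$ & & $-2.31$ & $-2.31$ & $75$\\
\bottomrule
\end{tabular}
\caption{Shock data in the norms of Table~\ref{tab:totals}. The last three
columns are exact choices. The values of $c_L$ and $r_L^\pm$ are rounded
evaluations of Equations~\ref{eq:shock} and~\ref{eq:singular}. A dagger marks a
use of Lemma~\ref{lem:shock}(c).}
\label{tab:shocks}
\end{table}

\begin{table}[t]
\centering
\small
\begin{tabular}{lccc}
\toprule
$\alpha_*$ & $0.01$ & $0.002$ & $0.0003$\\
\midrule
$(a_1,a_2)$ & $(1.96,\,1.55)$ & $(1.68,\,1.80)$ & $(1.43,\,1.73)$\\
$\beta$ & $0.0456651$ & $0.00929257$ & $0.00139908$\\
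$\kappa$ & $0.494697$ & $0.109387$ & $0.0167412$\\
$q$ & $1.1051\cdot10^{-2}$ & $1.5588\cdot10^{-4}$ & $2.191\cdot10^{-6}$\\
$\tau$ & $2.76394$ & $2.43467$ & $2.08543$\\
$|G|^2$ & $0.52078$ & $0.51756$ & $0.62365$\\
\midrule
$\sum_{L\ge2}p_LC_L$ & $0.56360$ & $0.12468$ & $0.01896$\\
$8\kappa/7$ & $0.56537$ & $0.12501$ & $0.01913$\\
\midrule
$10^4M_0$ & $23.39$ & $13.60$ & $1.113$\\
$10^4M_1$ & $-0.41+2.75\ii$ & $-0.44-0.72\ii$ & $-0.38+0.07\ii$\\
$10^4\eta$ & $20$ & $12$ & $0.7$\\
\bottomrule
\end{tabular}
\caption{The three certificates. The values of $(a_1,a_2)$ and $\eta$ are exact
choices. The other entries are rounded.}
\label{tab:totals}
\end{table}

\subsection{Proof of the Divergence Theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We first take $\alpha=\alpha_*$, with the data in Tables~\ref{tab:shocks}
and~\ref{tab:totals}.

\textit{Step 1: the structural assumptions.}
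In all three cases, no $d_k$ vanishes and $0<\kappa<0.507$. Since
$0<\kappa'\le\kappa/2$, the norm of $b$ is at most $\beta|G|/2<0.0165<1/60$.
Also $j(\bm v)\le1.5\cdot10^{-4}|\bm v|^2$. Assumption~\ref{ass:recursion}
therefore holds.

\textit{Step 2: admissibility.}
Consider a row of Table~\ref{tab:shocks} for a single value of $L$. It satisfies
$0<m_L^+\le3$, $e^{m_L^+}<r_L^+$, and $12(m_L^+)^2\le C_L$, so
Lemma~\ref{lem:shock}(b) covers its upper endpoint. If it has no dagger, then
$Z=-m_L^-$ satisfies $e^{-Z}<r_L^-$ and $11(e^Z-1-Z)\le C_L$, so part (a) covers
its lower endpoint. For the three daggered rows, apply part (c) with
\[
 (r,Z,C)=(0.0058,\,9.5,\,154),\quad(0.0225,\,5.2,\,220),\quad(0.032,\,4.4,\,250).
\]
Here $r<r_L^-$ and $1.52Z+0.0428C>17$. The right side of Equation~\ref{eq:deep}
is below $9.46$, $5.17$, and $4.395$, respectively.

Each final row covers all remaining run lengths. Its bound on $|c_L|$ holds at
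the first such length, and every later factor has $|d_k|>1$.
Equation~\ref{eq:singular} then gives $r_L^->0.1>e^{-2.31}$. Part (a) applies to
both endpoints because $11(e^{2.31}-3.31)<75$.

\textit{Step 3: the two certificate inequalities.}
The final rows have total probabilities $7^{-5}$, $7^{-5}$, and $7^{-6}$. Each
sum in Equations~\ref{eq:budget} and~\ref{eq:M} thus has at most six terms.
Table~\ref{tab:totals} evaluates them and gives
\[
 \sum_{L\ge2}p_LC_L<\frac{8\kappa}7,\qquad M_0-|M_1|>\eta,\qquad
 \eta<\frac{\kappa}{14}.
\]
For example, at $\alpha_*=0.01$ the terms are, to six decimal places,
\begin{align*}
 M_0&\approx0.018585-0.003490-0.004312-0.008609+0.000302-0.000137,\\
 M_1&\approx(0.021899-0.022162\,\ii)+(-0.021940+0.022438\,\ii),
\end{align*}
where the last parenthesis is the sum over $L$. Hence $M_0>0.00233$ and
$|M_1|<0.00029$. Theorem~\ref{thm:certificate} applies in all three cases.

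\textit{Step 4: from runs to transitions.}
Only finitely many factors precede the first upper update, and all factors are
invertible. The initial state in Theorem~\ref{thm:certificate} is therefore
nonzero. Just after the $k$th upper update, $\|\bm\Phi\bm\theta\|^2$ is within a
constant factor of $|\bm u_k|^2+s_k$. That update occurs at time $(49/6+o(1))k$
almost surely. Before the next one, the log norm changes by $O(L_k^2)$, which is
$o(k)$ by the Borel--Cantelli lemma. Consequently,
\[
 \liminf_{t\to\infty}\frac1t\log\|\bm\Phi\bm\theta_t\|
 \ge\frac{3\eta}{49}>\lambda_*\quad\text{a.s.}
\]

\textit{Step 5: nearby stepsizes and truncated traces.}
Keep $a_1$, $a_2$, $m_L^\pm$, $C_L$, and $\eta$ fixed. The conditions above that
involve $\alpha$ reduce to finitely many strict inequalities between continuous
functions, since $f_k$ increases with $k$. They persist on an open interval
around $\alpha_*$. Truncation at length $K\ge6$ changes no $c_L$ with $L\le7$,
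and all later factors still exceed one in modulus. The same tables therefore
apply.
\end{proof}

\subsection{The Sign Comparison Is Now Rigorous}

At $\alpha=0.01$, \citet{chen2026retd} proved that RETD with regularizer $c=0.5$
has top exponent $\lambda_R\le-10^{-4}$. Together with Theorem~\ref{thm:main},
this gives
\[
 \lambda_R\le-10^{-4}<0<10^{-4}\le\lambda_E
\]
on the same task and at the same stepsize, where both mean maps contract. Our
bound is conservative: their simulation estimates $\lambda_E\approx1.4\cdot10^{-3}$.

The proof also shows where the certified growth comes from. At $\alpha=0.01$, it
treats every run of length six or more as a contraction, although these runs
carry the largest traces. Almost all of the positive part of $M_0$ is supplied by
ordinary upper updates with trace one. The emphatic corrections offset this
expansion in the mean matrix. Along a trajectory they count through logarithms,
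and at the certified stepsizes they fall short.

\section{Related Work}
\label{sec:related}

We group earlier work by the object it controls: the emphatic recursion, the
exponent of a matrix product, or the escape from slow directions.

\emph{Stability of Emphatic Methods.}
\citet{sutton2016} proved stability of the expected update. \citet{yu2015} proved
almost-sure convergence with diminishing stepsizes, and \citet{yu2016} analyzed
constrained variants with small constant stepsizes. Truncation and periodic
restarting reduce the variance of the trace \citep{zhang2022,guan2022}. Divergence
of ETD on Baird's task has been reported in experiments, for example by
\citet{chen2026mirror}.

The closest work is \citet{chen2026retd}. We take from it the formulation through
Lyapunov exponents and the decomposition into solid runs. Its positive exponent
concerns a scalar product, for which logarithms add and misaligned directions
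cannot occur. Its certificate on Baird's task is an upper bound obtained from a
quadratic norm.

\emph{Bounds on Lyapunov Exponents.}
Random-product estimates for stochastic approximation, such as those of
\citet{durmus2021}, bound growth from above. Approximating the top exponent of an
arbitrary finite matrix family is undecidable \citep{tsitsiklis1997}. Effective
methods are available for positive or cone-preserving matrices
\citep{pollicott2010,protasov2013}, and in special cases with an explicit
stationary measure \citep{viswanath2000}. Bounding an exponent by the worst-case
drift of a homogeneous function is a classical principle, related to the
stationary-measure formula of \citet{furstenberg1983}. Our contribution is a
function for which this drift can be evaluated in the presence of direction
reversals and unbounded shocks.

\emph{Escape from Slow Directions.}
\citet{avila2023} use drift functions to limit the time a projective random walk
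spends near a slow subspace, in their proof that Lyapunov exponents are
continuous. The penalty in Equation~\ref{eq:potential} has a similar purpose, but
here its constants must be explicit. Lemma~\ref{lem:recovery} follows the method
of \citet{burkholder1984}, in which a martingale estimate is reduced to a
pointwise inequality for a special function.

\section{Conclusion and Future Work}
\label{sec:conclusion}

On Baird's counterexample with $\gamma=0.99$, ETD(0) diverges almost surely at
constant stepsizes near $0.01$, $0.002$, and $0.0003$. This happens from every
nonzero initial prediction, well inside the region of mean stability, and also
with truncated traces of length at least six. The certificate behind the result
reduces divergence of an aggregate--residual recursion to one scalar budget and
one eigenvalue inequality.

The full stability region remains open. Our neighborhoods are not explicit, and
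we have not covered the stepsizes between them. The certificate fails near the
values $\alpha=1/(0.35f_k)$, where a shock is singular. Its noise bound also
excludes the textbook stepsize $0.03$. Proposition~\ref{prop:extreme} shows that
the sign changes somewhere below $0.0003$, and locating that change will require
upper and lower certificates that nearly meet.

\begin{thebibliography}{99}
\small

\bibitem[Avila et~al.(2023)]{avila2023}
A.~Avila, A.~Eskin, and M.~Viana.
Continuity of the Lyapunov exponents of random matrix products.
arXiv:2305.06009, 2023.

\bibitem[Baird(1995)]{baird1995}
L.~Baird.
Residual algorithms: Reinforcement learning with function approximation.
In \emph{International Conference on Machine Learning}, 1995.

\bibitem[Burkholder(1984)]{burkholder1984}
D.~L. Burkholder.
Boundary value problems and sharp inequalities for martingale transforms.
\emph{Annals of Probability}, 12:647--702, 1984.

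\bibitem[Chen et~al.(2026a)]{chen2026retd}
X.~Chen, Z.~Wu, J.~Ye, C.~Li, S.~Yang, G.~Yang, S.~Liang, and W.~Wang.
Regularized emphatic temporal-difference learning: Stability under constant
stepsizes. arXiv:2609.19170, 2026a.

\bibitem[Chen et~al.(2026b)]{chen2026mirror}
X.~Chen, Y.~Shen, S.~Yang, C.~Li, G.~Yang, and W.~Wang.
Behavior-induced mirror-prox temporal-difference learning for faster off-policy
prediction. arXiv:2605.28849, 2026b.

\bibitem[Durmus et~al.(2021)]{durmus2021}
A.~Durmus, E.~Moulines, A.~Naumov, S.~Samsonov, and H.-T. Wai.
On the stability of random matrix product with Markovian noise: Application to
linear stochastic approximation and TD learning.
In \emph{Conference on Learning Theory}, 2021.

\bibitem[Furstenberg and Kifer(1983)]{furstenberg1983}
H.~Furstenberg and Y.~Kifer.
Random matrix products and measures on projective spaces.
\emph{Israel Journal of Mathematics}, 46:12--32, 1983.

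\bibitem[Guan et~al.(2022)]{guan2022}
Z.~Guan, T.~Xu, and Y.~Liang.
PER-ETD: A polynomially efficient emphatic temporal difference learning method.
In \emph{International Conference on Learning Representations}, 2022.

\bibitem[Pollicott(2010)]{pollicott2010}
M.~Pollicott.
Maximal Lyapunov exponents for random matrix products.
\emph{Inventiones Mathematicae}, 181:209--226, 2010.

\bibitem[Protasov and Jungers(2013)]{protasov2013}
V.~Yu. Protasov and R.~M. Jungers.
Lower and upper bounds for the largest Lyapunov exponent of matrices.
\emph{Linear Algebra and its Applications}, 438:4448--4468, 2013.

\bibitem[Sutton and Barto(2018)]{suttonbarto2018}
R.~S. Sutton and A.~G. Barto.
\emph{Reinforcement Learning: An Introduction}. MIT Press, second edition, 2018.

\bibitem[Sutton et~al.(2016)]{sutton2016}
R.~S. Sutton, A.~R. Mahmood, and M.~White.
An emphatic approach to the problem of off-policy temporal-difference learning.
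\emph{Journal of Machine Learning Research}, 17, 2016.

\bibitem[Tsitsiklis and Blondel(1997)]{tsitsiklis1997}
J.~N. Tsitsiklis and V.~D. Blondel.
The Lyapunov exponent and joint spectral radius of pairs of matrices are
hard---when not impossible---to compute and to approximate.
\emph{Mathematics of Control, Signals, and Systems}, 10:31--40, 1997.

\bibitem[Viswanath(2000)]{viswanath2000}
D.~Viswanath.
Random Fibonacci sequences and the number $1.13198824\ldots$.
\emph{Mathematics of Computation}, 69:1131--1155, 2000.

\bibitem[Yu(2015)]{yu2015}
H.~Yu.
On convergence of emphatic temporal-difference learning.
In \emph{Conference on Learning Theory}, 2015.

\bibitem[Yu(2016)]{yu2016}
H.~Yu.
Weak convergence properties of constrained emphatic temporal-difference learning
with constant and slowly diminishing stepsize.
\emph{Journal of Machine Learning Research}, 17, 2016.

\bibitem[Zhang and Whiteson(2022)]{zhang2022}
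S.~Zhang and S.~Whiteson.
Truncated emphatic temporal difference methods for prediction and control.
\emph{Journal of Machine Learning Research}, 23, 2022.

\end{thebibliography}

\end{document}
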